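\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\eproof}{\mbox{}\hfill{\rule{8pt}{8pt}}\medskip}

\begin{document}

\title{A Sharp Threshold for Gradualism in the Game of Variable Contributions with Large Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Kwon's game of variable contributions, players raise the stock of a randomly deteriorating common good at linear cost. With identical players the game has a gradualist equilibrium as well as a continuum of equilibria in which one player eventually does all the work. We determine which outcomes survive when contribution rates are bounded by a large common capacity $K$. The uncontrolled stock is a Brownian motion with negative drift, and the common profit function is concave and satisfies an Inada condition and a curvature bound. For any number of players with fixed costs, all Markov perfect equilibria have the same limit as $K\to\infty$: a strictly cheapest player provides the good alone, while players who tie for the lowest cost contribute gradually. The transition occurs at relative cost gaps $\delta$ of order $1/K$, and it is sharp. With two players, gradualism persists in the long run if and only if $\lim K\delta<\kappa^*=\frac12(\sqrt{\mu^2+2r\sigma^2}-\mu)$, where $\mu$, $\sigma$ and $r$ are the drift, volatility and discount rate. With $n$ nearly tied players, and all others costlier by a fixed margin, the threshold for the gap between the two cheapest is $\kappa^*/(n-1)$. For two players with arbitrary capacities the equilibrium is unique, and a capacity gap can offset a moderate fixed cost gap and restore gradualism.\\
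Keywords: free rider problem, gradualism, equilibrium selection, stochastic control game, war of attrition
\end{abstract}

\section{Introduction}

Firms that share a supplier, or producers who share the reputation of a commodity, all gain when one of them invests in the shared asset, and each would like another to pay. Kwon (2019) models this situation as a game in which the stock of a common good follows a diffusion and either of two players can raise it at linear cost. He finds two kinds of Markov perfect equilibrium (MPE). In the first, both players contribute slowly, and the delay is so costly that neither gains anything from the presence of the other. In the second, one player eventually holds the stock above a barrier while the other rides free. He proves that there is no equilibrium of the first kind with twice continuously differentiable payoffs if the players' stand-alone thresholds differ. He concludes that asymmetry is a remedy for gradualism.

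The objective of this paper is to find out whether that conclusion holds and how much asymmetry it requires. The existing results do not decide this. Both kinds of equilibrium exist when the players are identical, and the choice between them rests on a focal point argument. The second kind comes in a continuum, and under modest asymmetry either player can be the provider. Moreover, the absence of an exactly gradualist equilibrium does not exclude nearly gradualist ones.

We add one feature to the model: no player can contribute faster than a finite capacity $K$. Kwon's game corresponds to $K=\infty$. We study \emph{all} MPEs for large $K$, with any number of players, and we assume neither symmetry nor a threshold form of the strategies.

The paper makes three contributions. First, a common capacity resolves the multiplicity. For fixed costs, all MPEs converge to the same outcome as $K\to\infty$. If one player is strictly cheapest, she provides the good alone. If several tie for the lowest cost, they play the gradualist equilibrium. For identical players, then, the inefficient equilibrium is the only one that survives.

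Second, and this is our main result, we locate the transition between these outcomes. Let $\delta$ be the relative cost gap between the two cheapest players. Suppose that $n\ge2$ players have costs within $O(1/K)$ of the lowest and that any others are costlier by a fixed margin. Then the outcome is governed by $\kappa=(n-1)\lim K\delta$, and gradualism persists in the long run if and only if
\[
\kappa<\kappa^*=\tfrac12\bigl(\sqrt{\mu^2+2r\sigma^2}-\mu\bigr).
\]
The critical value does not depend on the profit function. For $0<\kappa<\kappa^*$ the limit is of neither known kind. The cheapest player maintains a barrier, but it leaks, and the stock keeps returning to a region of gradual contributions.

Third, for two players with arbitrary capacities we prove that the MPE is unique, and we use this to show that a capacity gap can cancel a moderate cost gap. In Kwon's numerical example, gradualism is the unique equilibrium outcome for suitable, arbitrarily large capacities even when one player's cost is twice the other's. Thus different stand-alone thresholds do not by themselves remove gradualism.

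All results assume constant drift and volatility and a profit function that satisfies Assumption \ref{ass} below. This class contains Kwon's Example 1 but is narrower than his general model. We consider only equilibria in pure Markov strategies, although deviations may depend on history.

The paper contributes to the literature on asymmetry in concession games. Georgiadis et al.\ (2022) show that mixed equilibria with ordinary hazard rates disappear from an asymmetric stochastic war of attrition. D\'ecamps et al.\ (2022) recover attrition in that game with stopping intensities based on local time. Kim and Kwon (2022) construct mixed equilibria under moderate asymmetry when investments are repeated and carry a fixed cost. Chlebicki and Lindensj\"o (2025) introduce partial reflection into a singular control game of resource extraction and find symmetric equilibria that use it. These papers enlarge the known set of equilibria, whereas we select from it. Our selection works through remote states in which behavior is forced. That idea is familiar from the exit game of Ghemawat and Nalebuff (1985) and the coordination game of Frankel and Pauzner (2000).

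The paper is also related to games with bounded control rates. Bolton and Harris (1999) obtain a unique symmetric equilibrium with a region of indifference in a game of experimentation. Ekstr\"om and Lindensj\"o (2021) construct threshold equilibria in an extraction game. Dianetti and Ferrari (2020) use bounded rates to approximate open-loop equilibria of singular control games. To our knowledge, neither the selection result nor the threshold has appeared before.

Section \ref{sec:game} presents the model and the form of its equilibria. Section \ref{sec:asym} contains the results on asymmetric costs and capacities. Section \ref{sec:disc} discusses them, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Variable Contribution Game with Capacities}\label{sec:game}

In this section we state the model, recall the single decision maker solution, and describe the equilibria at a finite capacity.

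\subsection{The Model}

There are $N\ge2$ players. Player $i$ chooses an adapted rate $u_{it}\in[0,K_i]$, where $0<K_i<\infty$, and the stock evolves on $\mathbb R$ according to
\[
dZ_t=\Bigl(\mu+\sum_i u_{it}\Bigr)dt+\sigma\,dW_t,\qquad \mu<0,\quad\sigma>0 .
\]
The equation is understood in the weak sense, through Girsanov's theorem. Player $i$ receives the flow $\pi(Z_t)-k_iu_{it}$ and discounts at rate $r>0$. We choose the labels and the unit of money so that $1=k_1\le k_2\le\dots\le k_N$, and we put
\[
\delta_i=1-1/k_i,\qquad a=\sigma^2/2,\qquad P(x)=\pi(+\infty)-\pi(x).
\]
Thus $\delta_i$ is a relative cost gap and $P$ is the shortfall in profit. After dropping a constant and dividing by $k_i$, player $i$'s payoff is
\[
J_i(x;u)=-\mathbb E^x\int_0^\infty e^{-rt}\bigl[(1-\delta_i)P(Z_t)+u_{it}\bigr]dt .
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
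$P\in C^2(\mathbb R)$, $P(+\infty)=0$ and $P'(-\infty)=-\infty$. There is $\nu>0$ with $a\nu^2-\mu\nu<r$ such that $0<P''\le-\nu P'$.
\end{assumption}

The function $P(x)=e^{-\nu x}$ of Kwon's Example 1 qualifies. The assumption implies that $P$ is positive, decreasing and convex, that $|x|=o(P(x))$ as $x\to-\infty$, and that for $t\ge0$
\begin{equation}\label{growth}
|P'|\le\nu P,\qquad P(x-t)\le e^{\nu t}P(x),\qquad |P'(x-t)|\le e^{\nu t}|P'(x)| .
\end{equation}
With $X_t=x+\mu t+\sigma W_t$, the function $RP(x)=\mathbb E\int_0^\infty e^{-rt}P(X_t)dt$ is finite and vanishes at $+\infty$.

A Markov strategy is a Borel function $u_i:\mathbb R\to[0,K_i]$. Strategies that agree almost everywhere are identified. A profile of Markov strategies is an MPE if, from every initial state, each strategy is optimal against the others among all adapted controls. We write $\bar u=\sum_ju_j$ and $u_{-i}=\bar u-u_i$.

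\subsection{Benchmark: Single Decision Maker Problem}

Let $\gamma_-<0<\gamma_+$ be the roots of $a\gamma^2+\mu\gamma=r$, and define
\[
\kappa^*=a\gamma_+=\tfrac12\bigl(\sqrt{\mu^2+2r\sigma^2}-\mu\bigr),\qquad
P^+(x)=\int_0^\infty\gamma_+e^{-\gamma_+t}P(x+t)\,dt .
\]
Since $\mu+\kappa^*=r/\gamma_+$, we have
\[
L(x):=P(x)-P^+(x)-\mu-\kappa^*=\int_0^\infty e^{-\gamma_+t}\bigl(|P'(x+t)|-r\bigr)dt .
\]
Hence $L'<0$, $L$ has a unique zero $\theta$, and $|P'(\theta)|>r$.

If player 1 were alone and had unlimited capacity, she would reflect the stock at $\theta$ (Kwon 2019, Section 2.2). Her value $V$ has slope one on $(-\infty,\theta]$. On $[\theta,\infty)$ it is the bounded solution of $aV''+\mu V'-rV=P$ with $V'(\theta)=1$. Starting at $\theta$, her expected discounted contributions are $1/|\gamma_-|=\kappa^*/r$. Lastly, let
\[
f(x)=P(x)-P(\theta)-r(\theta-x).
\]
On $(-\infty,\theta)$ this function is positive and decreasing, and it equals $rV+P-\mu$. It is the rate at which each of the two players contributes in Kwon's gradualist equilibrium.

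\subsection{Verification Theorem for Best Responses}

With bounded rates, the usual verification conditions are necessary as well as sufficient. Parts (i) and (ii) below are of a standard type (see Borkar and Ghosh 1992). We include proofs because $P$ is unbounded.

\begin{lemma}\label{lem:hjb}
(i) A Markov profile is an MPE if and only if there are functions $U_i=O(1+e^{-\nu x})$ with locally Lipschitz derivatives such that, almost everywhere,
\begin{gather}
aU_i''+(\mu+\bar u)U_i'-rU_i=(1-\delta_i)P+u_i,\label{ode}\\
u_i=K_i\ \text{ on }\{U_i'>1\},\qquad u_i=0\ \text{ on }\{U_i'<1\}.\label{opt}
\end{gather}
In that case $U_i$ is player $i$'s payoff.

(ii) An MPE exists.

(iii) In every MPE, $-RP\le U_i\le0$ and $U_i'>0$. Moreover, $U_i'(+\infty)=0$, and $U_i'>1$ near $-\infty$.
\end{lemma}

For a given MPE we define
\[
\beta_i=\max\{x:U_i'(x)\ge1\},\qquad f_i=rU_i+(1-\delta_i)P-\mu .
\]
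Player $i$ contributes nothing above $\beta_i$. By (\ref{ode}), she is indifferent on an interval only if her opponents' total rate there is $f_i$.

\subsection{Form of the Equilibria}

In this subsection and in Section \ref{sec:cost}, all players have the same capacity $K$. We first show that a cheaper player contributes at least as much as a costlier one in every state.

\begin{lemma}\label{lem:order}
In every MPE, if $\delta_i\le\delta_j$, then $U_j'\le U_i'$ and $u_j\le u_i$. At any point where $U_j'=U_i'$, we have $r(U_j-U_i)\ge(\delta_j-\delta_i)P$. Players with equal costs have the same strategy and payoff.
\end{lemma}

In particular, $\beta_1\ge\dots\ge\beta_N$.

\begin{theorem}\label{thm:form}
Fix $\eta\in(0,1)$. There is $K_0$, independent of $N$ and of the costs, such that every MPE with $K\ge K_0$ has the following properties.

(i) $U_1\le V$. Also $\beta_1=\theta+O(1/K)$, and $U_1=V+O(1/K)$ on compact sets, uniformly over costs and equilibria. On $(\beta_2,\beta_1)$ player 1 contributes alone, at rate $K$.

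(ii) Suppose $P(\beta_2)\le(1-\eta)K$. Then there is a maximal interval $[z,\beta_2]$ on which $U_1'=1$, and $P(z)\ge(1-\eta)K$. For each $i\ge2$ with $\beta_i\ge z$, we have $U_i'=1$ on $[z,\beta_i]$. At almost every $x\in(z,\beta_2)$, with $q=\max\{j:\beta_j\ge x\}$,
\[
u_i=\frac1{q-1}\sum_{j\le q}f_j-f_i\quad(i\le q),\qquad u_i=0\quad(i>q).
\]
\end{theorem}

Thus the cheapest player never obtains more than her unconstrained stand-alone value. As the stock falls, it first crosses a layer in which she works alone at full capacity. In case (ii) it then enters a gradual region, which other players join in order of cost.

\section{Impact of Asymmetry}\label{sec:asym}

\subsection{Asymmetric Costs}\label{sec:cost}

Whether the stock visits the gradual region depends on the width of the layer above it. We measure the permeability of the layer by
\[
c_K=\exp\{-(\mu+K_1)(\beta_1-\beta_2)/a\}.
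\]
This is the ratio of the stationary density of the stock at $\beta_2$ to that at $\beta_1$.

Fix $N$, $P$, $\mu$, $\sigma$ and $r$. Let $K\to\infty$ along a sequence, allow $k_2,\dots,k_N$ to depend on $K$, and choose any MPE for each $K$. For $\kappa\in[0,\infty]$ put
\[
c(\kappa)=(1-\kappa/\kappa^*)^+,\qquad\theta'(\kappa)=\theta-(\kappa-\kappa^*)^+/r .
\]
We say that the sequence of equilibria has \emph{index} $\kappa$ if
\begin{equation}\label{L1}
\beta_1\to\theta,\qquad\beta_2\to\theta'(\kappa),\qquad c_K\to c(\kappa),
\end{equation}
and if in addition, when $\kappa<\infty$,
\begin{equation}\label{L2}
u_{-1}\to f,\qquad u_{-2}\to f+\kappa,\qquad r(U_2-U_1)(\theta)\to\min\{\kappa,\kappa^*\}.
\end{equation}
The rates are required to converge in $L^\infty$ on compact subsets of $(-\infty,\theta'(\kappa))$.

\begin{theorem}\label{thm:main}
Suppose that all capacities equal $K\to\infty$ and that $K\delta_2\to d\in[0,\infty]$. Consider any sequence of MPEs.

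(i) If $d=\infty$, the sequence has index $\infty$.

(ii) If $d<\infty$, every subsequence has a further subsequence with an index in $[d,(N-1)d]$.

(iii) Suppose that $K\delta_n$ is bounded for some $n\ge2$, and that either $n=N$ or $\liminf\delta_{n+1}>0$. Then the whole sequence has index
\[
\kappa=(n-1)\,d .
\]
Moreover, $\beta_i$ stays bounded for $i\le n$, and $\beta_i\to-\infty$ for $i>n$.
\end{theorem}

For two players, (i) and (iii) cover all cases, and the index is $\lim K\delta_2$. The index determines whether gradualism persists.

\begin{corollary}\label{cor:long}
Suppose that a sequence of MPEs as in Theorem \ref{thm:main} has index $\kappa$.

(i) If $\kappa\ge\kappa^*$, the stationary law of the stock converges in total variation to that of the single decision maker's reflected stock.

(ii) If $\kappa<\kappa^*$, the stationary probability of each nondegenerate interval below $\theta$ stays bounded away from zero.

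(iii) In case (iii) of Theorem \ref{thm:main} with $n=2$, the stationary density converges in $L^1$ to a multiple of
\begin{equation}\label{dens}
\begin{cases}
e^{\mu(x-\theta)/a}, & x>\theta,\\[2pt]
c(\kappa)\exp\Bigl\{-\frac1a\int_x^\theta[\mu+\kappa+2f(s)]\,ds\Bigr\}, & x<\theta .
\end{cases}
\end{equation}
\end{corollary}

\begin{corollary}\label{cor:fixed}
Fix the costs, and let $n$ be the number of players with the lowest cost. Take any sequence of MPEs with common capacity $K\to\infty$. If $n=1$, then on each bounded set only player 1 contributes once $K$ is large, and she does so at rate $K$ below $\beta_1\to\theta$. If $n\ge2$, the rate of each of the $n$ cheapest players converges to $f/(n-1)$ below $\theta$ and to zero above $\theta$, and all other rates converge to zero.
\end{corollary}

The intuition behind Theorem \ref{thm:main} comes from computing player 2's rent $U_2-U_1$ at both ends of the gradual region. Inside the region both players are indifferent, so the rent is constant and
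\[
u_1-u_2=r(U_2-U_1)-\delta_2P .
\]
At the lower end the $n$ active players exhaust their capacities together. This happens where $P\approx(n-1)K$, so the rent must be about $(n-1)K\delta_2/r$. At the upper end the rent has to be delivered by the contributions that player 1 makes alone. A perfect barrier at $\theta$ delivers $\kappa^*/r$. If the required rent is smaller, the barrier must leak. If it is larger, player 1 must also cover an interval below $\theta$.

\emph{Remark 1}: Take $N=2$. Index $0$ is Kwon's gradualist equilibrium. A finite index above $\kappa^*$ gives the rates and regions of his asymmetric equilibrium (his Proposition 1), with the free parameter $\theta'$ now determined. The indices in $(0,\kappa^*)$ connect the two. For $x\ge\theta$, the sum of the payoffs tends to
\[
2V(x)+r^{-1}\min\{\kappa,\kappa^*\}e^{\gamma_-(x-\theta)}\qquad(\kappa<\infty).
\]
The gain from asymmetry is therefore linear in $\kappa$ up to the threshold and constant beyond it.

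\emph{Example 1}: Let $\mu=-1$, $\sigma=r=1$ and $P(x)=e^{-0.3x}$. These values reproduce the threshold $\theta=-4.3605$ reported by Kwon (2019), and $\kappa^*=(1+\sqrt3)/2\approx1.366$. Take two players. If $\delta_2=1/K$, the limiting barrier has permeability $2-\sqrt3\approx0.27$. If $\delta_2=2/K$, it is impermeable.

\subsection{Asymmetric Capacities}

We now take two players with fixed costs and allow $K_1\ne K_2$. Define
\[
g(x)=f(x)-\delta_2[P(x)-P^+(\theta)]=(1-\delta_2)f(x)-\delta_2[\mu+\kappa^*+r(\theta-x)],
\]
and let $x_K<\theta$ solve $f(x_K)=K_2$.

\begin{theorem}\label{thm:cap}
Let $N=2$.

(i) For all costs and capacities, the MPE is unique.

(ii) Fix $k_1\le k_2$ and a finite $\kappa$ such that $\kappa+g>0$ on $(-\infty,\theta]$. Let $K_2\to\infty$ and $K_1-g(x_K)\to\kappa$. Then the unique MPE satisfies (\ref{L1}), and $u_1\to g+\kappa$ and $u_2\to f$ uniformly on compact subsets of $(-\infty,\theta'(\kappa))$. The stationary density converges in $L^1$ to a multiple of (\ref{dens}) with $f+g$ in place of $2f$.
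\end{theorem}

With equal costs, $g=f$ and $\kappa=\lim(K_1-K_2)$. The same constant $\kappa^*$ is then the critical capacity gap. With unequal costs, any $\kappa\in(0,\kappa^*)$ satisfies the hypothesis if $\delta_2$ is small enough, and gradualism persists although the cost gap is fixed.

\emph{Example 2}: In Example 1, set $k_2=2$. The minimum of $g$ on $(-\infty,\theta]$ is about $-0.663$, so Theorem \ref{thm:cap} applies with $\kappa=1<\kappa^*$. The required capacities satisfy $K_1/K_2\to1/2$.

\emph{Remark 2}: There is no conflict with Kwon's nonexistence theorem, which concerns twice differentiable payoffs. For $0<\kappa<\kappa^*$, the limit of $U_2'$ drops from $1$ to $c(\kappa)$ at $\theta$.

\section{Discussions}\label{sec:disc}

\subsection{Stochasticity and Group Size}

The constant $\kappa^*$ is the annuitized cost of holding the stock above a barrier. It increases with volatility and with the speed of deterioration. A more volatile common good therefore requires more asymmetry to eliminate gradualism. A larger group of nearly tied players requires less. Such a group exhausts its capacity at a lower stock, where a given cost gap matters more.

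\subsection{Relation to the War of Attrition}

For $0<\kappa<\kappa^*$, (\ref{dens}) is the stationary density of a diffusion that is partially reflected at $\theta$, in the manner of skew Brownian motion (Harrison and Shepp 1981). A contribution proportional to local time is the counterpart of the singular stopping intensities of D\'ecamps et al.\ (2022). In their asymmetric game the intensities must be essentially discrete. Here a single point of partial reflection absorbs the asymmetry, and contributions remain gradual on the whole half-line below it. We obtain this outcome as a limit of equilibria. We do not formulate the unconstrained game with local time strategies, for which see Chlebicki and Lindensj\"o (2025).

\section{Conclusions}\label{sec:conc}

Under our assumptions, a large common capacity gives the game of variable contributions a determinate outcome. It supports Kwon's conclusion in a strong form: ties for the lowest cost force gradualism, and any fixed cost advantage removes it. The transition takes place at gaps of order $1/K$ and has an explicit critical constant. The conclusion does depend on equal capacities, since a costlier player with a larger capacity can bring gradualism back.

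Several questions remain. We have not proved uniqueness at finite $K$ for three or more players. When some cost gaps vanish more slowly than $1/K$ while the smallest is $O(1/K)$, Theorem \ref{thm:main} gives only bounds on the index. State-dependent coefficients and other frictions, such as convex costs, may lead to different thresholds.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bolton P, Harris C (1999) Strategic experimentation. \emph{Econometrica} 67:349--374.

Borkar VS, Ghosh MK (1992) Stochastic differential games: Occupation measure based approach. \emph{J. Optim. Theory Appl.} 73:359--385.

Chlebicki P, Lindensj\"o K (2025) Splitting infinity: A de Finetti game with state-dependent profit rates and singular control for diffusions. arXiv:2512.17438.

D\'ecamps JP, Gensbittel F, Mariotti T (2022) Mixed-strategy equilibria in the war of attrition under uncertainty. arXiv:2210.08848.

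Dianetti J, Ferrari G (2020) Nonzero-sum submodular monotone-follower games: Existence and approximation of Nash equilibria. \emph{SIAM J. Control Optim.} 58:1257--1288.

Ekstr\"om E, Lindensj\"o K (2021) De Finetti's control problem with competition. arXiv:2106.04860.

Frankel D, Pauzner A (2000) Resolving indeterminacy in dynamic settings: The role of shocks. \emph{Quart. J. Econom.} 115:285--304.

Georgiadis G, Kim Y, Kwon HD (2022) The absence of attrition in a war of attrition under complete information. \emph{Games Econom. Behav.} 131:171--185.

Ghemawat P, Nalebuff B (1985) Exit. \emph{RAND J. Econom.} 16:184--194.

Harrison JM, Shepp LA (1981) On skew Brownian motion. \emph{Ann. Probab.} 9:309--313.

Kim Y, Kwon HD (2022) Investment in the common good: Free rider effect and the stability of mixed strategy equilibria. arXiv:2208.11217.

Kwon HD (2019) Game of variable contributions to the common good under uncertainty. arXiv:1904.00500. Published in \emph{Oper. Res.}, doi:10.1287/opre.2019.1879.

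Smillie J (1984) Competitive and cooperative tridiagonal systems of differential equations. \emph{SIAM J. Math. Anal.} 15:530--534.
\par}

\appendix
\numberwithin{equation}{section}
\section{Mathematical Proofs}

Statements that involve rates or second derivatives hold almost everywhere. The letter $C$ denotes a constant that may change from line to line.

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:hjb}}: (i) Fix the opponents' strategies, put $b=\mu+u_{-i}$ and $\Phi(x)=1+e^{-\nu x}$, and consider
\begin{equation}\label{hjb}
aU''+bU'+K_i(U'-1)^+-rU=(1-\delta_i)P .
\end{equation}
This equation is globally Lipschitz in $(U,U')$, and the difference $D$ of two solutions satisfies $aD''+\tilde bD'=rD$ with $\tilde b$ bounded. Among solutions with $U(-T)=0$, the value $U(T)$ is therefore a continuous function of $U'(-T)$ that increases at a rate bounded away from zero. So there is a solution with $U(\pm T)=0$.

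Zero is a supersolution. By Assumption \ref{ass}, $-C\Phi$ is a subsolution for a large $C$ that does not depend on $b\ge\mu$. The maximum principle gives $-C\Phi\le U\le0$ on $[-T,T]$. On compact sets $|U''|\le C(1+|U'|)$, so the mean value theorem and Gronwall's inequality bound $U'$ and $U''$ there. Letting $T\to\infty$ along a subsequence gives a solution on $\mathbb R$ of order $O(\Phi)$.

Let $U$ be any such solution and $v$ any control of player $i$. Since $Z_t\ge X_t$, we have $|U(Z_t)|\le C\Phi(X_t)$. The variable $\sup_{s\le t}\Phi(X_s)$ is integrable, and $e^{-rt}\mathbb E\Phi(X_t)$ decays exponentially. The generalized It\^o formula gives
\[
U(x)-J_i(x;v,(u_j)_{j\ne i})=\mathbb E^x\int_0^\infty e^{-rt}\bigl[K_i(U'(Z_t)-1)^+-v_t(U'(Z_t)-1)\bigr]dt .
\]
The integrand is nonnegative, and the law of $Z_t$ is equivalent to Lebesgue measure for $t>0$. Hence $U$ is the best response value, it is the only $O(\Phi)$ solution, and a Markov strategy is optimal exactly when (\ref{opt}) holds. This proves (i).

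(ii) The sets of Markov strategies are convex, compact and metrizable in the weak* topology of $L^\infty$. By (i), the sets of best responses are nonempty and convex. Let a sequence of profiles converge. By the bounds above, the corresponding solutions of (\ref{hjb}) are precompact in $C^1_{\rm loc}$. Every limit solves (\ref{hjb}) for the limiting profile, so they converge to its solution $U$. On a compact subset of $\{U'>1\}$ the best responses eventually equal $K_i$, and on a compact subset of $\{U'<1\}$ they eventually vanish. The best response correspondence thus has a closed graph, and the Kakutani--Fan--Glicksberg theorem applies.

(iii) Clearly $U_i\le0$, and contributing nothing yields at least $-RP$. Thus $U_i(+\infty)=0$. Since the drift is bounded, $U_i(-\infty)=-\infty$. Put $w=U_i'$ and $\chi=rU_i+(1-\delta_i)P$. Then
\[
aw'+bw+K_i(w-1)^+=\chi,\qquad\chi'=rw-(1-\delta_i)|P'| .
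\]
Suppose $w(x_0)\le0$. If $\chi(x_0)\le0$, these equations keep $\chi$ and $w$ negative on $(x_0,\infty)$, which contradicts $U_i\le0=U_i(+\infty)$. If $\chi(x_0)>0$, they keep $\chi>0>w$ on $(-\infty,x_0)$, which contradicts $U_i(-\infty)=-\infty$. So $w>0$, and $|aw'-\chi|\le Bw$ with $B=|\mu|+\sum_jK_j$.

As $x\to+\infty$, both $\chi(x)$ and $\int_x^{x+1}w$ tend to zero. Hence $\int_x^{x+1}|w'|\to0$, and $w(x)\to0$.

Finally, suppose $w(x_n)\le1$ with $x_n\to-\infty$. For $s\in[0,1]$ let $\omega(s)=w(x_n+s)$ if $\chi(x_n)\le0$, and $\omega(s)=w(x_n-s)$ otherwise. In both cases
\[
a\omega'(s)\le B\omega(s)+r\int_0^s\omega-M_ns,\qquad M_n=(1-\delta_i)|P'(x_n+1)|\to\infty .
\]
Gronwall's inequality bounds $\omega$ independently of $n$. Integration then gives $\omega(1)\le C-M_n/(2a)<0$ for large $n$, a contradiction. \eproof

\noindent\textbf{Basic identities}: For an MPE write $w_i=U_i'$, $y_i=w_i-1$ and $m(x)=\exp\{\frac1a\int_{\beta_1}^x(\mu+\bar u)\}$. Equation (\ref{ode}) becomes
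\begin{equation}\label{sys}
a(my_i)'=m\,(f_i-u_{-i}),\qquad f_i'=ry_i+r-(1-\delta_i)|P'| .
\end{equation}
Also $f_i\le P-\mu$, because $U_i\le0$. The derivative of an absolutely continuous function vanishes almost everywhere on each level set. On $\{y_i=0\}$, $f_i'$ has at most one zero. Therefore
\begin{equation}\label{indiff}
u_{-i}=f_i\ \text{ on }\{y_i=0\},\qquad\{y_i=0,\ u_{-i}=v\}\ \text{ is null for each constant }v .
\end{equation}

Suppose that nobody contributes on a right half-line. Integrating the derivative of $e^{-\gamma_+x}(aU_i'+rU_i/\gamma_+)$ gives, on that half-line,
\begin{equation}\label{right}
rU_i=-(1-\delta_i)P^+-\kappa^*w_i,\qquad ay_i'+(\mu+\kappa^*)y_i=L-\delta_i(P-P^+)\le L .
\end{equation}
The same identities, with $\delta_i=0$, hold for $V$ on $[\theta,\infty)$. They show that $V'\le1$ and that $f=rV+P-\mu$ below $\theta$.

For a constant $b\ge\mu$, let $\lambda$ be the positive root of $a\lambda^2-b\lambda=r$. Then $\lambda>\nu$ and $a\lambda>b$. Write $h^\lambda(x)=\int_0^\infty\lambda e^{-\lambda t}h(x-t)dt$. If $U$ and $h$ are $O(\Phi)$, integrating the derivative of $e^{\lambda x}(aU'-rU/\lambda)$ shows that
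\begin{equation}\label{left}
aU''+bU'-rU\le h\ \text{ on }(-\infty,x)\quad\Longrightarrow\quad rU(x)\ge a\lambda U'(x)-h^\lambda(x),
\end{equation}
and equality on the left gives equality on the right. In both integrations the term at infinity vanishes along a sequence, by the mean value theorem. By (\ref{growth}),
\[
0\le P^\lambda-P\le\frac{|P'|}{\lambda-\nu}\le\frac{\nu P}{\lambda-\nu}.
\]

From here until the proof of Theorem \ref{thm:cap}, all capacities equal $K$. Unless stated otherwise, $\lambda$ corresponds to $b=\mu+K$, so $1/\lambda=O(1/K)$. By (\ref{hjb}) and $w_i>0$, we can apply (\ref{left}) to $U_i$ with $h=(1-\delta_i)P+K$. This gives
\begin{equation}\label{ybound}
(\mu+K)y_i\le f_i+\frac{|P'|}{\lambda-\nu}.
\end{equation}
In particular, for large $K$ and uniformly over $N$, costs and equilibria,
\begin{equation}\label{ysmall}
y_i\le C(1+P)/K .
\end{equation}

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:order}}: Put $D=U_j-U_i$, $\Delta=(\delta_j-\delta_i)P$ and $G=f_j-f_i=rD-\Delta$. By (\ref{sys}),
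\begin{equation}\label{diff}
a(mD')'=m\,(G+u_j-u_i).
\end{equation}
By (\ref{opt}), $u_j\le u_i$ on $\{D'<0\}$ and $u_j\ge u_i$ on $\{D'>0\}$.

We first show that $D'(x_0)\ge0$ implies $G(x_0)\ge0$. Otherwise, let $(x_-,x_0]$ be the maximal interval on which $G<0$. On its subset $\{D'<0\}$, the function $mD'$ decreases. Since $D'(x_0)\ge0$, that subset is empty. Then $G'=rD'-\Delta'\ge0$ on the interval, so $x_-=-\infty$. Let $\hat D=D-\Delta(x_0)/r$. On $(-\infty,x_0]$ we have $\hat D'\ge0$ and $G\le r\hat D<0$. Near $-\infty$ both players contribute $K$, so $a\hat D''+\mu\hat D'-r\hat D\le0$ there. Now (\ref{left}), with $b=\mu$ and $h=0$, gives $\hat D\ge0$ near $-\infty$, a contradiction.

It follows that $mD'$ is nondecreasing on $\{D'>0\}$. If this set were nonempty, $mD'$ would be bounded away from zero near $+\infty$. This is impossible, because $m$ and $D'$ both tend to zero there. So $D'\le0$. On $\{D'=0\}$ we have $G\ge0$, and (\ref{diff}) gives $u_i-u_j=G$. If the costs are equal, we interchange $i$ and $j$ and use $D(+\infty)=0$. \eproof

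\noindent\textbf{Proof of Theorem \ref{thm:form}}: \emph{Step 1: The cheapest player.} Nobody contributes above $\beta_1$, and $y_1(\beta_1)=0$. So (\ref{right}) gives $f_1(\beta_1)=L(\beta_1)$. Since $y_1<0$ to the right of $\beta_1$, (\ref{sys}) gives $f_1(\beta_1)\le0$, that is, $\beta_1\ge\theta$. By (\ref{ybound}), $L(\beta_1)\ge-|P'(\theta)|/(\lambda-\nu)$. Hence $\beta_1=\theta+O(1/K)$, and $|P'|>r$ on $(-\infty,\beta_1]$ for large $K$.

Next, $y_1\ge0$ on $(-\infty,\beta_1]$. Otherwise $\{y_1<0\}$ has a component $(x_0,x_1)$ there, which is bounded by Lemma \ref{lem:hjb}(iii). Nobody contributes on it. The first equation in (\ref{sys}) gives $f_1(x_0)\le0\le f_1(x_1)$, while the second gives $f_1'<0$, a contradiction.

On $[\beta_1,\infty)$, $V-U_1$ is a multiple of $e^{\gamma_-x}$. By (\ref{right}), its value at $\beta_1$ is $\kappa^*(1-V'(\beta_1))/r$, which is nonnegative and $O(1/K)$. Below $\beta_1$ we have $w_1\ge1\ge V'$ and (\ref{ysmall}). The claims about $U_1$ follow.

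On $\{x<\beta_1:y_2<0\}$ we have $u_{-1}=0$, so $y_1>0$ almost everywhere by (\ref{indiff}). Thus
\begin{equation}\label{alone}
y_1>0\ \text{ and }\ \bar u=u_1=K\quad\text{almost everywhere on }\{x<\beta_1:y_2(x)<0\}.
\end{equation}
This proves (i).

\emph{Step 2: The gradual region.} Let $I_\eta=\{x\le\beta_2:P(x)\le(1-\eta)K\}$. For large $K$, all $f_i$ are at most $(1-\eta/4)K$ on $I_{\eta/2}$. By (\ref{alone}) and (\ref{sys}), $my_2$ decreases on $I_{\eta/2}\cap\{y_2<0\}$. Since $y_2(\beta_2)=0$, this set is empty.

On $I_{\eta/2}\cap\{y_1>0\}$ we have $u_{-2}\ge K>f_2$, so $y_2>0$ almost everywhere by (\ref{indiff}). Then $u_{-1}\ge K$, and
\[
ay_1'=f_1-u_{-1}-(\mu+\bar u)y_1\le-\eta K/4 .
\]
Suppose $y_1(x)>0$ for some $x\in I_\eta$. Moving left from $x$, $y_1$ stays positive and grows at rate at least $\eta K/(4a)$ until the left end of $I_{\eta/2}$. By (\ref{growth}), that end is at distance at least $\nu^{-1}\log\frac{1-\eta/2}{1-\eta}$. There $y_1$ is of order at least $K$, which contradicts (\ref{ysmall}). So $y_1=0$ on $I_\eta$.

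The interval $[z,\beta_2]$ therefore exists and contains $I_\eta$. It is bounded by Lemma \ref{lem:hjb}(iii). By Lemma \ref{lem:order} and (\ref{alone}), $y_2=0$ on it.

\emph{Step 3: The other players.} We use induction. Let $q\ge3$ and $\beta_q\ge z$, and suppose that $y_j=0$ on $[z,\beta_{q-1}]$ for all $j<q$. If $\delta_q=\delta_{q-1}$, there is nothing to prove.

Otherwise $\beta_q<\beta_{q-1}$. To see this, take $(i,j)=(q-1,q)$ in (\ref{diff}). If the two thresholds coincided, we would have $D'=0$, $G\ge0$ and $G'>0$ at that point, and $u_q=u_{q-1}=0$ to its right. Then $D'>0$ just to the right, contrary to Lemma \ref{lem:order}.

On $[z,\beta_{q-1}]$, where $y_q\le0$, define $S=\frac1{q-2}\sum_{j<q}f_j$ and $h=f_q-S$. By (\ref{indiff}), $(q-2)S=(q-1)\bar u-\sum_{j<q}u_j$. So $S\ge\bar u$, with equality on $\{y_q<0\}$. Hence
\[
h\le0\ \text{ almost everywhere on }\{y_q=0\},\qquad a(my_q)'=mh\ \text{ on }\{y_q<0\}.
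\]
At a zero of $y_q$, (\ref{sys}) gives $f_1'<0$ and $f_j'\le f_q'$ for $2\le j<q$. So $h'>0$ there.

Suppose $y_q<0$ at some point of $[z,\beta_q)$, and let $x_1\le\beta_q$ be the next zero to the right. Then $h>0$ at points arbitrarily close to $x_1$ on its left. Since $h'>0$ near $x_1$, we get $h>0$ on a right neighborhood of $x_1$. On that neighborhood $y_q<0$ almost everywhere, so $my_q$ increases strictly from zero. This contradicts $y_q\le0$. Thus $y_q=0$ on $[z,\beta_q]$. Summing (\ref{indiff}) over the active players gives the formula for the rates. \eproof

\noindent\textbf{Proof of Theorem \ref{thm:main}}: Let $D_i=U_i-U_1$. By Lemmas \ref{lem:hjb} and \ref{lem:order}, $D_i$ is nonnegative and nonincreasing. All $U_i$ and $f_i$ are bounded on compact sets uniformly in $K$. Put $\kappa_K=rD_2(\beta_2)$. Along any subsequence on which $\beta_2$ is bounded, Theorem \ref{thm:form} and Lemma \ref{lem:order} give
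\begin{equation}\label{lower}
\kappa_K=rD_2(z)\ge\delta_2P(z),\qquad P(z)\ge(1-o(1))K .
\end{equation}
Along such a subsequence $\kappa_K$ is bounded. So $d=\infty$ forces $\beta_2\to-\infty$ and $c_K\to0$, which proves (i). From now on $d<\infty$.

\emph{Step 1: A lower bound on $f_i$.} Suppose $\delta_i\to0$. We claim that there are $\epsilon_K\to0$ and $C$ such that
\begin{equation}\label{flow}
f_i(x)\ge\min\bigl\{NK,\ (1-\epsilon_K)P(x)-C(1+|x|)\bigr\},\qquad x\le\beta_1 .
\end{equation}
Wherever $f_i\le NK$, (\ref{sys}) and (\ref{ybound}) give $f_i'\le C-(1-\epsilon_K)|P'|$. At a point where $f_i=NK$ we have $P\ge NK+\mu$, so $|P'|$ is large and $f_i'<0$. Therefore $\{f_i\le NK\}$ is a right half-line. Integrating from a point $x$ of this half-line to $\beta_1$ proves (\ref{flow}).

\emph{Step 2: An upper bound on the rent.} Let $i\ge2$ be such that $K\delta_i$ is bounded, and put $\alpha_i=\min\{x:y_i(x)\le0\}\le\beta_i$. Below $\alpha_i$, players $1,\dots,i$ contribute $K$. For $j\le i$, since $D_j'\le0$, we have there
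\[
aD_j''+(\mu+K)D_j'-rD_j\ge aD_j''+(\mu+\bar u)D_j'-rD_j=-\delta_jP .
\]
Applying (\ref{left}) to $-D_j$ and using monotonicity, we obtain
\begin{equation}\label{upper}
rD_j\le\delta_jP^\lambda(\alpha_i)\le(1+o(1))\,\delta_jP(\alpha_i)\quad\text{on }[\alpha_i,\infty),\qquad j\le i .
\end{equation}
Since $y_i$ is positive below $\alpha_i$ and vanishes at $\alpha_i$, (\ref{sys}) shows that $f_i<u_{-i}$ on a set of positive measure in every left neighborhood of $\alpha_i$. Thus $f_i(\alpha_i)\le(N-1)K$. If $i<N$ and $y_{i+1}(\alpha_i)<0$, the players after $i$ are inactive near $\alpha_i$, and $f_i(\alpha_i)\le(i-1)K$. By (\ref{flow}) and $|x|=o(P(x))$,
\begin{equation}\label{depth}
P(\alpha_i)\le(1+o(1))(N-1)K,\qquad P(\alpha_i)\le(1+o(1))(i-1)K\ \text{ if }y_{i+1}(\alpha_i)<0 .
\end{equation}
Taking $i=j=2$ gives $\limsup\kappa_K\le(N-1)d$.

\emph{Step 3: The layer.} On $(\beta_2,\beta_1)$ we have $aw_2'+(\mu+K)w_2=f_2+\mu$ and $0<w_2\le1$. If $x_0\in[\beta_2,\beta_1]$ stays bounded, then
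\begin{equation}\label{layer}
w_2(x)=w_2(x_0)\,e^{-(\mu+K)(x-x_0)/a}+O(1/K),\qquad x_0\le x\le\beta_1 .
\end{equation}
Since $w_1=1+O(1/K)$ there, $D_2(x_0)=D_2(\beta_1)+\beta_1-x_0+O(1/K)$. As $D_2(\beta_1)\ge0$ and $rD_2(x_0)\le\kappa_K$, the bound on $\kappa_K$ shows that $\beta_2$ is bounded. So (\ref{lower}) applies, $z\to-\infty$, and $\liminf\kappa_K\ge d$.

By (\ref{right}), $rD_2(\beta_1)=\delta_2P^+(\beta_1)+\kappa^*(1-w_2(\beta_1))$. Taking $x_0=\beta_2$ gives
\begin{equation}\label{match}
rD_2(\beta_1)=\kappa^*(1-c_K)+o(1),\qquad\kappa_K=\kappa^*(1-c_K)+r(\beta_1-\beta_2)+o(1).
\end{equation}
Moreover, $c_K(\beta_1-\beta_2)\le a/(\mu+K)\to0$. Suppose $\kappa_K\to\kappa$ along a subsequence. Every limit point $(c,\ell)\in[0,1]\times[0,\infty)$ of $(c_K,\beta_1-\beta_2)$ satisfies $c\ell=0$ and $\kappa=\kappa^*(1-c)+r\ell$. These equations force $c=c(\kappa)$ and $\ell=\theta-\theta'(\kappa)$, which is (\ref{L1}).

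On $[z,\beta_2]$ we have $u_{-1}=f_1$ and $u_{-2}=f_2=f_1+\kappa_K-\delta_2P$. Together with $U_1\to V$, (\ref{match}) and the local bound (\ref{ysmall}) on the slopes, this gives (\ref{L2}). Part (ii) follows. For (iii) we must identify $\lim\kappa_K$.

\emph{Step 4: The costly players stay out.} We have $\alpha_n\le\alpha_2\le z$. By (\ref{depth}), both $x=z$ and $x=\alpha_n$ satisfy $x\to-\infty$ and $P(x)=O(K)$. At each of these points $y_i(x)=0$ for some $i\le n$. Suppose $n<N$ and $y_{n+1}(x)\ge0$. Then $w_{n+1}(x)=w_i(x)$, and Lemma \ref{lem:order} and (\ref{ysmall}) give
\[
(\delta_{n+1}-\delta_i)P(x)\le r(U_{n+1}-U_i)(x)\le r|U_i(x)|\le C(1+|x|).
\]
This is false for large $K$. Hence $y_{n+1}(z)<0$, so $\beta_{n+1}<z$ by Theorem \ref{thm:form}. Also $y_{n+1}(\alpha_n)<0$. Whether $n<N$ or $n=N$, (\ref{upper}) and (\ref{depth}) now give $\limsup\kappa_K\le(n-1)d$. This completes the proof if $n=2$.

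\emph{Step 5: The nearly tied players join.} Let $n\ge3$ and $\Gamma=w_1-w_n\ge0$. By (\ref{upper}) and (\ref{depth}), $rD_n\le M$ on $[\alpha_n,\infty)$ for a constant $M$. On this half-line (\ref{diff}) gives
\begin{equation}\label{gam}
a\Gamma'+(\mu+\bar u)\Gamma\ge u_1-u_n-M .
\end{equation}
By (\ref{flow}) there is a fixed $x_*$ such that, for large $K$, $x_*<\beta_2$ and $f_1\ge2NM+2|\mu|$ on $(-\infty,x_*]$. Lemma \ref{lem:order} gives $u_1\ge\bar u/N$, and $\bar u\ge f_1$ on $\{y_1=0\}$. Therefore
\begin{equation}\label{push}
u_1-M\ge\frac{\mu+\bar u}{2N}\quad\text{and}\quad\mu+\bar u\ge|\mu|\qquad\text{on }\{x\le x_*:y_1=0\}.
\end{equation}
Let $x_0=\max\{z,\beta_n\}$. On $(x_0,x_*)$ we have $y_1=0$ and $u_n=0$, so (\ref{gam}) and (\ref{push}) yield
\[
\Gamma(x)\ge\frac1{2N}\bigl(1-e^{-|\mu|(x-x_0)/a}\bigr).
\]
The integral of $\Gamma$ over $(x_0,\infty)$ is $D_n(x_0)\le M/r$, so $x_0$ is bounded. Since $z\to-\infty$, $\beta_n$ is bounded. By Theorem \ref{thm:form}, $\Gamma(z)=0$.

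\emph{Step 6: The gradual region lasts until capacity is exhausted.} Suppose that $P(z)\le(1-\eta)(n-1)K$ along a subsequence, for some $\eta\in(0,1)$. Let
\[
I=\{x\le z:P(x)\le(1-\eta/2)(n-1)K\},
\]
an interval of positive length. On $\{y_n>0\}$ we have $u_{-n}\ge(n-1)K$. If also $P\le(1-\eta/4)(n-1)K$, then $ay_n'\le-\eta K/8$ for large $K$. As in Step 2 of the proof of Theorem \ref{thm:form}, a positive value of $y_n$ in $I$ would grow to order $K$ further left and contradict (\ref{ysmall}). So $y_n\le0$ on $I$, and $I\subset[\alpha_n,\infty)$.

We check that $u_1-u_n>M$ on $I\cap\{\Gamma>0\}$. Where $y_1=0$, we have $u_n=0$, and (\ref{push}) applies. Where $y_1>0>y_n$, we have $u_1-u_n=K$. Where $y_1>0=y_n$, we have $u_1=K$ and
\[
(n-1)u_n\le u_{-n}=f_n\le(1-\eta/4)(n-1)K,
\]
so $u_1-u_n\ge\eta K/4$.

By (\ref{gam}), $m\Gamma$ increases on $I\cap\{\Gamma>0\}$. Since $\Gamma(z)=0$, this set is empty. Then $0\le y_1=y_n\le0$ on $I$, contrary to the maximality of $[z,\beta_2]$. Hence $P(z)\ge(1-o(1))(n-1)K$, and (\ref{lower}) gives $\liminf\kappa_K\ge(n-1)d$. \eproof

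\noindent\textbf{Proof of Corollaries \ref{cor:long} and \ref{cor:fixed}}: The stationary density is $m/\int m$ whenever $m$ is integrable. Above $\beta_1$, $m(x)=e^{\mu(x-\beta_1)/a}$. Below $\beta_1$ we have $y_1\ge0$, so $\bar u\ge\min\{K,f_1\}$. The bound (\ref{flow}) holds for $i=1$ whatever the value of $d$. So $\mu+\bar u\ge1$ below a fixed point, and the functions $m$ have a common integrable bound for large $K$. By dominated convergence it suffices to study $m(x)$ for fixed $x<\theta$.

If $x\ge\beta_2$, then $m(x)=e^{-(\mu+K)(\beta_1-x)/a}\to0$. If $x<\beta_2$, then
\[
m(x)=c_K\exp\Bigl\{-\frac1a\int_x^{\beta_2}(\mu+\bar u)\Bigr\},
\]
and $0\le\bar u\le u_{-1}+u_{-2}=f_1+f_2$ is bounded on $[x,\beta_2]$. Thus $m(x)\to0$ if $c(\kappa)=0$, and $m$ is locally bounded away from zero if $c(\kappa)>0$. If $n=2$, then $\bar u=f_1+f_2\to2f+\kappa$ below $\theta'(\kappa)$. This proves Corollary \ref{cor:long}.

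Corollary \ref{cor:fixed} follows from Theorem \ref{thm:main}(i) if $n=1$. If $n\ge2$, it follows from Theorem \ref{thm:main}(iii) with $d=0$, because the tied players use the same strategy. \eproof

\noindent\textbf{Proof of Theorem \ref{thm:cap}}: (i) The argument is modeled on the sign-change method for tridiagonal systems (Smillie 1984). We give it in full because the best responses here are multivalued.

Take two MPEs, the second marked by hats. Reverse the axis and let $p_i(s)=(U_i-\hat U_i)(-s)$. Subtracting the two versions of (\ref{hjb}) gives $ap_i''-b_ip_i'=rp_i+e_i$, where $b_i$ is bounded and $e_i=w_i(\hat u_j-u_j)$ with $j\ne i$. Put $\rho_i=\exp(-\int_0^sb_i/a)$ and $Q_i=\rho_ip_i'$. Using (\ref{opt}), we have
\[
aQ_i'=\rho_i(rp_i+e_i),\qquad e_i\,p_j'\ge0 .
\]
By Lemma \ref{lem:hjb}(iii), the two profiles agree and are constant near each end of the line. By the growth bound, each $p_i$ is a multiple of an increasing exponential near $s=-\infty$ and of a decreasing exponential near $s=+\infty$. Consequently neither of the following can occur at any point:
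\begin{itemize}
\item[(F1)] $p_1,p_2\ge0$ and $p_1',p_2'>0$;
\item[(F2)] $p_1\ge0\ge p_2$ and $p_1'<0<p_2'$.
\end{itemize}
Indeed, under (F1) both $Q_i$ are nondecreasing, so the pattern persists up to $+\infty$. Under (F2), $Q_1$ is nondecreasing and $Q_2$ is nonincreasing, so the pattern persists down to $-\infty$. Each conclusion contradicts the behavior at that end. All of these statements remain valid if we interchange the players or change the signs of both $p_i$.

We first show that $p_1p_2\le0$. Let $I=(s_0,s_1)$ be a component of $\{p_1>0,\ p_2>0\}$. By (F1), $s_0$ is finite, and we may assume $p_2(s_0)=0$. On each component of $I\cap\{p_2'>0\}$, $Q_1$ is nonpositive by (F1) and strictly increasing. So $p_1'<0$ and $e_2\le0$ there. Hence $a(Q_2^+)'\le r\rho_2p_2$ and $p_2'\le Q_2^+/\rho_2$ on $I$. If $p_2'(s_0)=0$, Gronwall's inequality gives $p_2=0$ on $I$, which is false. So $p_2'(s_0)>0$. Then $p_1'(s_0)<0$, and (F2) occurs at $s_0$, a contradiction.

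Now let $I=(s_0,s_1)$ be a component of $\{p_1>0\}$, so that $p_2\le0$ on $I$. Let $(t_0,t_1)$ be a component of $I\cap\{p_1'<0\}$. Then $t_0$ is finite, $t_0\in I$, and $p_1'(t_0)=0$. On $(t_0,t_1)$, $Q_2$ is nonpositive by (F2). It is nonincreasing because $p_2\le0$ and $e_2\le0$.

Suppose $Q_2(t)=0$ for some $t\in(t_0,t_1)$. Then $Q_2$, $p_2$ and $e_2$ vanish on $(t_0,t)$. On the corresponding interval of states, $w_2=\hat w_2$ and $u_1=\hat u_1$. Since $w_1\ne\hat w_1$, this common rate is $0$ or $K_1$. By (\ref{indiff}), $w_2\ne1$ almost everywhere, so $u_2=\hat u_2$ and $e_1=0$. But then $Q_1$ increases from $Q_1(t_0)=0$, contrary to $p_1'<0$.

Thus, on $I$, $p_1'<0$ implies $p_2'<0$ and $e_1\le0$. If $s_1=+\infty$, then near $+\infty$ we have $p_1'<0$, hence $p_2\le0$ and $p_2'<0$. This is impossible for a multiple of a decreasing exponential. So $s_1$ is finite and $p_1(s_1)=0$. On $I$ we have $a(Q_1^-)'\ge-r\rho_1p_1$ and $p_1'\ge-Q_1^-/\rho_1$. Gronwall's inequality, applied backward from $s_1$, excludes $p_1'(s_1)=0$. Therefore $p_1'(s_1)<0$, and $p_2'(s_1)<0$ because $Q_2$ is negative and nonincreasing just before $s_1$. This is (F1) for $(-p_1,-p_2)$, a contradiction.

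By symmetry, $p_1=p_2=0$. Then $e_1=e_2=0$, and the strategies coincide because $w_i>0$.

(ii) By (i), it suffices to construct an MPE with the stated limits. Note that $\kappa>-g(\theta)\ge0$ and $K_1\sim(1-\delta_2)K_2$. Put $b=\mu+K_1$. We build a candidate for each layer width $\ell\in(0,\kappa/r]$, with $\beta_2=\beta_1-\ell$. All error terms are uniform in $\ell$.

\emph{Above $\beta_2$.} Let $u_2=0$, and let $u_1$ equal $K_1$ on the layer $(\beta_2,\beta_1)$ and zero above it. For $\beta_1\ge\theta$ with $|P'(\beta_1)|>r$, let $Y$ solve
\[
aY''+bY'-rY=r-|P'|,\qquad Y(\beta_2)=Y(\beta_1)=0 .
\]
The maximum principle gives $0<Y\le C(\beta_1-x)/b$ inside the layer. It also shows that $Y'(\beta_1)\in[-C/b,0)$ increases with $\beta_1$. So for large capacities the equation $L(\beta_1)=aY'(\beta_1)$ has a unique root in this range. The root is $\theta+O(1/b)$ and is continuous in $\ell$.

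Let $U_1$ be the bounded solution of (\ref{ode}) on $[\beta_1,\infty)$ with $w_1(\beta_1)=1$, and extend it to the layer by $w_1=1+Y$. The function $aY'+bY-f_1$ is constant on the layer and vanishes at $\beta_1$, so (\ref{ode}) holds there too. By (\ref{right}), $y_1<0$ above $\beta_1$. Also $f_1(\beta_2)=aY'(\beta_2)\ge0$.

Let $U_2$ be the bounded solution of the linear equation (\ref{ode}) on $[\beta_2,\infty)$ with $w_2(\beta_2)=1$. If $A$ is the maximum of $|U_2|$ on the layer, then $w_2(x)=e^{-b(x-\beta_2)/a}+O((1+A)/b)$ there. Evaluating (\ref{right}) at $\beta_1$ and integrating $w_2$ gives $A\le C+CA/b$, so $A$ is bounded. On the layer, $aw_2'=f_2+\mu-bw_2<0$ whenever $w_2\ge1/2$. Hence $y_2<0$ on $(\beta_2,\beta_1]$, and by (\ref{right}) also above $\beta_1$. The computation that led to (\ref{match}) now gives
\[
r(U_2-U_1)(\beta_2)=\delta_2P^+(\theta)+T(\ell)+o(1),\qquad T(\ell)=\kappa^*(1-e^{-b\ell/a})+r\ell .
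\]

\emph{The gradual region.} Extend both $U_i$ below $\beta_2$ with slope one, and let $F_i$ denote the resulting functions $f_i$. They are convex, and
\[
F_1=f+o(1),\qquad F_2=g+T(\ell)+o(1),
\]
with error terms that do not depend on $x$. Let $\lambda$ now correspond to the drift $\mu+K_1+K_2$. The function $F_1^\lambda$ is strictly decreasing below $\beta_2$, so $F_1^\lambda(z)=K_2$ defines $z$ continuously in $\ell$. Near $-\infty$ we have $f^\lambda-f=O(|P'|/\lambda)$ and $|f'|\sim|P'|$. With (\ref{growth}), this gives $z-x_K\to0$. Because $g-(1-\delta_2)f$ is affine,
\[
F_2^\lambda(z)=g(x_K)+T(\ell)+o(1)=K_1-\kappa+T(\ell)+o(1).
\]
Since $T(0+)=0$ and $T(\kappa/r)\to\kappa+\kappa^*$, we can choose $\ell$ so that $F_2^\lambda(z)=K_1$. For this choice $T(\ell)\to\kappa$, and (\ref{L1}) follows as it did from (\ref{match}).

On $(z,\beta_2)$ set $u_j=F_i$ for $j\ne i$, so that (\ref{ode}) holds. These rates are feasible for large capacities. The function $F_1$ is decreasing with $F_1(\beta_2)\ge0$, and $F_2>0$ by the hypothesis on $\kappa+g$. Each $F_i$ is convex, is bounded at $\beta_2$, and satisfies $F_i(z)\le F_i^\lambda(z)=K_j$.

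\emph{Below $z$.} Set $u_i=K_i$, and replace $U_i$ there by the $O(\Phi)$ solution of (\ref{ode}) with $w_i(z)=1$. Equality in (\ref{left}) gives
\[
rU_i=a\lambda w_i-(1-\delta_i)P^\lambda-K_i,\qquad x\le z .
\]
Since $a\lambda=\mu+K_1+K_2+r/\lambda$, the condition $F_i^\lambda(z)=K_j$ says exactly that $U_i$ is continuous at $z$. Differentiation gives $a\lambda y_i'=ry_i+r-(1-\delta_i)|P'|^\lambda<ry_i$, because $z\to-\infty$. So $y_i>0$ below $z$.

The candidate satisfies (\ref{ode}) and (\ref{opt}), and Lemma \ref{lem:hjb} shows that it is the MPE. The limits of the rates follow from the formulas for $F_i$. The limit of the stationary density follows as in the proof of Corollary \ref{cor:long}. \eproof

\end{document}
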